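# How Long Must a Window Be? Minimax Nonlinear System Identification via Tuning of the Arrival Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a partially measured nonlinear system can be identified from $N$ windows of length $m$ with unknown initial states. For stable systems with $n$ states and Gaussian process noise, the optimal worst-case parameter error is of order
$$(Nm)^{-1/2}+\exp\big(-\Theta(m^{1+1/n})\big).$$
The upper bound is attained by tuning a constant, non-quadratic arrival cost together with the model. Its bias decays faster than every exponential, although the system itself may forget its initial state only exponentially. Consequently, windows of length of order $(\log N)^{n/(n+1)}$ suffice for the parametric rate. Beyond this length, the unknown initial states cause no loss in asymptotic variance. A Wiener system shows that this length is necessary. A second example, with three states and smooth dynamics, shows that no method is consistent for nonlinear systems in general when the window length is fixed.

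*Index Terms:* Nonlinear system identification, moving horizon estimation, minimax estimation.

## I. Introduction

Nonlinear state-space models are often fitted to many short data windows. Experiments may be short by nature, and separate windows can be processed in parallel. However, each window starts in an unknown state, and the resulting error need not average out over the windows.

Simpson, Asprion, Muntwiler, Köhler and Diehl [1] address this difficulty by combining the Prediction Error Method (PEM) with Moving Horizon Estimation (MHE). They tune one quadratic arrival cost, shared by all windows, along with the model. For linear systems, they prove that the true parameter minimizes the expected objective. The method has since been scaled to large nonlinear models [2], still without a statistical guarantee. It has thus remained open whether a fixed window can give consistency for nonlinear systems. It has also remained open whether tuning the arrival cost achieves more, in that case, than waiting for the initial state to be forgotten.

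*Contribution:* We answer both questions for stable systems with Gaussian process noise.

1. If the outputs of two systems have the same law over $m$ steps, then their stationary statistics agree up to $\exp(-cm^{1+1/n})$. This statement is robust to perturbations and requires no smoothness of the dynamics (Theorem 1).
2. A moment method with a tuned arrival cost has error $O\big((Nm)^{-1/2}+\exp(-cm^{1+1/n})\big)$. If $m\gg(\log N)^{n/(n+1)}$, it has the same limit distribution as the moment method applied to one stationary trajectory of length $Nm$ (Theorem 2).
3. A likelihood version of the method of [1], with a mixture arrival cost, attains the same rate up to logarithmic factors (Theorem 3).
4. The rate and the window length cannot be improved in the worst case. In particular, consistency at a fixed window length is impossible in general (Theorem 4).

*Related Work:* Identification from many trajectories has been analyzed for linear systems in [3], [4]. Nonlinear models whose trajectory law lies in a finite-dimensional family are treated in [5], also through Hellinger distances. Here, the unknown law of the initial states is infinite-dimensional. If the windows are known to be stationary, this unknown disappears and fixed blocks can suffice [6].

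For nonlinear systems, the usual remedy is a burn-in period or a buffer, justified by forgetting or turnpike arguments [7]–[9]. A geometric bias bound, as in [7], calls for windows of length of order $\log N$. Our results show that this order is not optimal, for any state dimension.

Estimating the law of incidental parameters goes back to Kiefer and Wolfowitz [10]. In econometrics, unknown initial conditions are known to prevent identification in some short panels with discrete outcomes [11], and approximate moment conditions are developed in [12].

Our main tool is the Fredholm determinant. The exponent $1+1/n$ is familiar from determinants of analytic transfer operators [13], and the mechanism resembles the superlinear convergence of Krylov methods [14]. The proof of Theorem 3 also uses established arguments for Gaussian mixture likelihoods [15], [16]. To our knowledge, the extrapolation inequality, the resulting identification rates and the matching lower bounds are new.

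*Outline:* Section II states the problem and Section III defines the estimators. Section IV proves the extrapolation inequality, from which Section V derives the statistical guarantees. Section VI gives the lower bounds, and Section VII concludes.

## II. Problem Statement

The model considered in [1] is
$$x_{t+1}=f(x_t,u_t;\theta)+w_t,\qquad y_t=g(x_t;\theta)+v_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $\theta\in\mathcal P\subset\mathbb R^{n_\theta}$. We take $u_t,v_t,w_t$ to be mutually independent i.i.d. sequences, with $w_t\sim\mathcal N(0,Q(\theta))$ and $Q(\theta)$ uniformly positive definite. After scaling the state, $Q(\theta)\succeq I$. Splitting a standard Gaussian off $w_t$ then shows that (1) is a special case of
$$x_{t+1}=F(x_t,e_t;\theta)+\xi_t,\qquad z_t=G(x_t,e_t;\theta). \tag{2}$$
Here $\xi_t\sim\mathcal N(0,I)$ and $e_t$ are independent i.i.d. sequences, and $z_t$ is the recorded signal. For (1), $z_t=(u_t,y_t)$. The maps $F$ and $G$ only need to be measurable, so (2) also covers quantized sensors and static output feedback.

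**Assumption 1 (stability).** There are $\rho<1$, $K\ge1$ and a function $b$ such that, for all $x,e,\theta$,
$$\|F(x,e;\theta)\|\le\rho\|x\|+b(e),\qquad \mathbb E\exp(b(e_t)^2/K)\le K.$$

This restricts only the growth of $F$. The noise-free dynamics may be chaotic or have several attractors. By Lemma 1 below, each system has a unique stationary regime.

**Assumption 2 (data).** The data are $N$ independent windows $z^{(i)}=(z^{(i)}_1,\dots,z^{(i)}_m)$ generated with $\theta=\theta^\star$. The initial states are independent of the sequences $e_t,\xi_t$ and satisfy $\mathbb E\exp(\|x_0^{(i)}\|^2/K)\le K$.

The initial laws are otherwise unknown. They may differ between windows and may be point masses.

**Assumption 3 (identifiability from a long trajectory).** There is a statistic $\varphi_t=\varphi(z_t,\dots,z_{t+r-1})\in\mathbb R^{n_\varphi}$ with $\|\varphi\|\le1$ whose stationary mean $\mu(\theta)$ satisfies
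$$\|\theta-\theta'\|\le K\|\mu(\theta)-\mu(\theta')\|\qquad\text{for all }\theta,\theta'\in\mathcal P.$$

**Remark 1.** Assumption 3 follows from ordinary identifiability. Suppose that $\mathcal P$ is compact and convex, and that the stationary laws of finite blocks are $C^1$ in $\theta$ in total variation. Suppose also that distinct parameters differ in some block law, and that at each point and in each direction some block law has a nonzero derivative. Consider the compact set of triples $(\theta,\theta',v)$ with $\|v\|=1$ and $\theta'-\theta=\|\theta'-\theta\|v$. For each triple, some bounded scalar statistic satisfies
$$\int_0^1v^\top\nabla\mu(\theta+\tau(\theta'-\theta))\,d\tau\neq0.$$
This condition is open, so finitely many statistics cover all triples. Stacking and scaling them gives $\varphi$.

Throughout, $C,c>0$ and $\lambda\in(0,1)$ are constants that may change from line to line. They depend only on $\rho,K,r$ and the dimensions. We write $\mathcal N(x;S)$ for the centered Gaussian density with covariance $S$, and $\nu(\psi)$ for $\int\psi\,d\nu$.

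## III. Identification with a Tuned Arrival Cost

### A. Constant Arrival Cost

The first measured state is $x_1=s+\xi_0$, with $s=F(x_0,e_0;\theta^\star)$. We call the law $\eta$ of $s$ the *arrival law*. Since $\|s\|^2\le2\|x_0\|^2+2b(e_0)^2$, it belongs to the convex set of probability laws
$$\mathcal A=\Big\{\eta:\int\exp\big(\|s\|^2/(4K)\big)\,\eta(ds)\le K\Big\}.$$
The corresponding arrival cost is $-2\log\int\mathcal N(x_1-s;I)\,\eta(ds)$.

Let $\eta^\star\in\mathcal A$ be the average of the $N$ true arrival laws. The average of the $N$ window laws is then the window law generated by $(\theta^\star,\eta^\star)$.

### B. Moment Method

Let $m\ge2r$, put $\ell=m-r+1$, and choose an integer $1\le k\le\ell/2$. For $t\le\ell$, define
$$\hat M_t=\frac1N\sum_{i=1}^N\varphi_t^{(i)},\qquad M_t(\theta,\eta)=\mathbb E_{\theta,\eta}[\varphi_t].$$
First, the model and the arrival law are tuned on the beginning of the windows:
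$$(\tilde\theta,\tilde\eta)\in\arg\min_{\theta\in\mathcal P,\ \eta\in\mathcal A}\ \max_{t\le k}\|\hat M_t-M_t(\theta,\eta)\|. \tag{3}$$
Then the fitted transient is subtracted from the remaining data:
$$\hat\mu=\mu(\tilde\theta)+\frac1{\ell-k}\sum_{t=k+1}^{\ell}\big(\hat M_t-M_t(\tilde\theta,\tilde\eta)\big),\qquad
\hat\theta\in\arg\min_{\theta\in\mathcal P}\|\mu(\theta)-\hat\mu\|. \tag{4}$$
Both minimizations are understood up to a tolerance $1/(Nm)$. Such solutions exist and can be selected measurably, using a countable dense subset of the fitted vectors.

### C. Prediction Error Method

For model (1) with $v_t\sim\mathcal N(0,R(\theta))$, one can stay closer to [1]. Let $\mathcal A_J$ consist of the laws $\eta=\sum_{j=1}^Ja_j\delta_{s_j}\in\mathcal A$ with $\|s_j\|\le N$. The density of the outputs given the inputs is
$$
\begin{aligned}
p_{\theta,\eta}(z)=\int&\sum_{j=1}^Ja_j\mathcal N(x_1-s_j;I)\prod_{t=1}^m\mathcal N\big(y_t-g(x_t;\theta);R(\theta)\big)\\
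&\times\prod_{t=1}^{m-1}\mathcal N\big(x_{t+1}-f(x_t,u_t;\theta);Q(\theta)\big)\,dx_{1:m}.
\end{aligned}\tag{5}
$$
The estimator solves
$$\underset{\theta\in\mathcal P,\ \eta\in\mathcal A_J}{\text{minimize}}\quad-\sum_{i=1}^N\log p_{\theta,\eta}(z^{(i)}). \tag{6}$$
Up to normalization, the integrand in (5) is $\exp(-\mathcal L_{\rm MHE}/2)$, where $\mathcal L_{\rm MHE}$ is the MHE cost. There are three differences from [1]: the arrival cost is a mixture, the states are integrated out, and every one-step prediction in the window is scored by the logarithmic loss. The windows can still be processed in parallel.

## IV. Extrapolation from a Short Window

By the Cayley–Hamilton theorem, finitely many samples of a linear system's mean response determine all later ones. The following theorem is an approximate version for arbitrary bounded statistics of nonlinear systems.

**Theorem 1.** *Consider any two systems of the form (2) with $n$ states that satisfy Assumption 1 and have arrival laws in $\mathcal A$. For any $r$ and any measurable $\varphi$ with $\|\varphi\|\le1$, let $\Delta_t$ be the difference between their means of $\varphi_t$. Let $\Delta_\infty$ be the difference between their stationary means. Then, for all $t\ge k\ge1$,*
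$$\|\Delta_t-\Delta_\infty\|\le C\lambda^{t-k}\Big(\max_{1\le j\le k}\|\Delta_j\|+\exp(-ck^{1+1/n})\Big). \tag{7}$$
*The constants depend only on $n,\rho,K$.*

**Remark 2.** The two systems need not belong to a common parametric family. Take $t=k=m-r+1$, and suppose that the two window laws are within $\varepsilon$ in total variation. Then the stationary laws of $r$ consecutive samples are within $C\varepsilon+C\exp(-ck^{1+1/n})$. Forgetting alone gives $C\lambda^k$ for the second term.

We first collect the required properties of the transition operator $P\psi(x)=\mathbb E[\psi(x_{t+1})\mid x_t=x]$. For $\beta>1$, let $\mathcal H=L^2(\mathcal N(0,\beta I))$. Its orthonormal Hermite basis is $H_\alpha(x)=\mathrm{He}_\alpha(x/\sqrt\beta)/\sqrt{\alpha!}$, with $\alpha\in\mathbb N^n$. Put $\kappa=\sqrt{1-1/\beta}$.

**Lemma 1.** *Under Assumption 1, there is $\beta$ such that the following statements hold. Both $\beta$ and the constants depend only on $n,\rho,K$.*

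*(a) For $\eta\in\mathcal A$, the law $\nu$ of $x_1$ satisfies $|\nu(H_\alpha)|\le C\kappa^{|\alpha|}$ and $|\nu(\psi)|\le C\|\psi\|_{\mathcal H}$.*

*(b) There is a unique invariant law $\pi$. The operator $T\psi=P\psi-\pi(\psi)$ on $\mathcal H$ and its singular values satisfy*
$$\|T^t\|\le C\lambda^t,\qquad \sigma_j(T)\le C\exp(-cj^{1/n}).$$

*(c) Let $X$ be a function of $(z_s)_{s<t}$ and $Y$ a function of $(z_s)_{s\ge t+j}$, both bounded by one. For $\eta\in\mathcal A$, and also in the stationary regime, $|\mathrm{Cov}(X,Y)|\le C\lambda^j$. Moreover, $\mathbb EY$ is within $C\lambda^{t+j}$ of its stationary value.*

*Proof.*

*1) Gaussian smoothing:* The generating function of the Hermite polynomials gives
$$\mathbb E\,H_\alpha(s+\xi)=\kappa^{|\alpha|}\,\mathrm{He}_\alpha\big(s/\sqrt{\beta-1}\big)/\sqrt{\alpha!}.$$
Cramér's inequality states that $|\mathrm{He}_\alpha(x)|\le C\sqrt{\alpha!}\,e^{\|x\|^2/4}$. With $W(s)=\exp\big(\|s\|^2/(4(\beta-1))\big)$, we obtain
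$$|\mathbb E\,H_\alpha(s+\xi)|\le C\kappa^{|\alpha|}W(s),\qquad|\mathbb E\,\psi(s+\xi)|\le C\|\psi\|_{\mathcal H}W(s). \tag{8}$$
For the second bound, note that the density of $s+\xi$ relative to $\mathcal N(0,\beta I)$ lies in $\mathcal H$. We may therefore expand $\psi$ in the basis and apply Cauchy–Schwarz. If $\beta\ge K+1$, integrating (8) against $\eta$ proves (a).

*2) Ergodicity:* Fix $\rho<\rho_1<\rho_2<1$ and $C_0$ such that $(\rho a+a')^2\le\rho_1^2a^2+C_0a'^2$ for all $a,a'\ge0$. Choose $\beta\ge K+1$ so large that
$$\frac{\rho_1^2}{\beta-1}\le\frac{\rho_2^2}{\beta},\qquad\mathbb E\exp\frac{C_0(b(e)+\|\xi\|)^2}{4(\beta-1)}\le2.$$
The function $V(x)=\exp\big(\rho_2^2\|x\|^2/(4\beta)\big)$ lies in $\mathcal H$ and satisfies
$$\mathbb E\,W(F(x,e;\theta))\le2V(x),\qquad PV\le2V^{\rho_1^2}\le V/2+C. \tag{9}$$
Furthermore, $b(e)\le C$ with probability at least $1/2$. For $x$ in any fixed ball, the transition density is therefore bounded below on the unit ball, uniformly over the systems considered.

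Harris' theorem [17] states that such drift and minorization conditions imply the existence of a unique invariant law $\pi$, with $\pi(V)\le C$ and
$$|P^t\psi-\pi(\psi)|\le C\lambda^t\,V\sup|\psi/V|. \tag{10}$$
Its constants depend only on those in the two conditions. By (a) and (9), $\sup_t\mathbb EV(x_t)\le C$. Conditioning on the past and $x_t$, and applying (10), gives the covariance bound in (c). Conditioning on $x_1$ gives the other claim of (c).

*3) Singular values:* By (8) and (9),
$$|PH_\alpha|\le C\kappa^{|\alpha|}V,\qquad|P\psi|\le C\|\psi\|_{\mathcal H}V.$$
Since $\pi=\pi P$, the functional $\pi$ is bounded on $\mathcal H$, and $\|TH_\alpha\|_{\mathcal H}\le C\kappa^{|\alpha|}$. Applying (10) to $P\psi$ gives $\|T^t\|\le C\lambda^t$.

The closed span of the $H_\alpha$ with $|\alpha|\ge L$ has codimension at most $L^n$. On this subspace, the norm of $T$ is at most $C\big(\sum_{|\alpha|\ge L}\kappa^{2|\alpha|}\big)^{1/2}\le C\kappa^{L/2}$. Hence $\sigma_{L^n+1}(T)\le C\kappa^{L/2}$, which proves (b). ∎

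*Proof of Theorem 1.*

*1) Generating functions:* By projecting onto unit vectors, we may take $\varphi$ scalar. For the first system, let $\mu$ be the stationary mean and put $\psi(x)=\mathbb E[\varphi_1\mid x_1=x]-\mu$. Then $|\psi|\le2$ and $\pi(\psi)=0$, so
$$U(\zeta):=\sum_{t\ge0}(\mathbb E\varphi_{t+1}-\mu)\zeta^t=\nu\big((I-\zeta T)^{-1}\psi\big),\qquad|\zeta|<1/\lambda.$$
Primes will denote the same objects for the second system. With the convention $\Delta_0=0$,
$$B(\zeta):=\sum_{t\ge0}(\Delta_{t+1}-\Delta_t)\zeta^t=\Delta_\infty+(1-\zeta)\big(U(\zeta)-U'(\zeta)\big).$$

*2) Removal of the poles:* By Lemma 1, $T$ is of trace class. For such an operator, $D(\zeta)=\det(I-\zeta T)$ and $D(\zeta)(I-\zeta T)^{-1}$ are entire. Both are bounded in norm by $\prod_j(1+|\zeta|\sigma_j(T))$; see [18, Ch. IV, §1 and Thm. V.5.1].

Take $|\zeta|=e^L$ with $L\ge0$, and let $c$ be as in Lemma 1(b). Each factor with $j^{1/n}\le2L/c$ has logarithm at most $L+C$. Each other factor has logarithm at most $C\exp(-cj^{1/n}/2)$. The product is therefore at most $\exp(C(1+L)^{n+1})$.

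It follows that $E=DD'B$ extends to an entire function with a bound of the same form. By Cauchy's estimate, its Taylor coefficients satisfy $|E_t|\le\exp(C(1+L)^{n+1}-tL)$. Choosing $L$ as a sufficiently small multiple of $t^{1/n}$ gives
$$|E_t|\le C\exp(-ct^{1+1/n}). \tag{11}$$

*3) The first coefficients:* Put $\varepsilon=\max_{j\le k}|\Delta_j|$. The coefficients of $B$ of order less than $k$ are bounded by $2\varepsilon$. The absolute values of the coefficients of $DD'$ sum to at most $C$, because $|DD'|\le C$ on $|\zeta|=2$. Hence
$$|E_t|\le C\varepsilon\qquad\text{for }t<k. \tag{12}$$

*4) Division by the determinants:* On the disc $|\zeta|\le\lambda^{-1/2}$, Lemma 1 gives $\|(I-\zeta T)^{-1}\|\le C$. Since the determinant is multiplicative,
$$|1/D(\zeta)|=\big|\det\big(I+\zeta T(I-\zeta T)^{-1}\big)\big|\le\exp\Big(C\sum_j\sigma_j(T)\Big)\le C.$$
Thus the $j$-th coefficient of $1/(DD')$ is bounded by $C\lambda^{j/2}$.

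*5) Conclusion:* Expand $B=E/(DD')$. Use (12) for $j<k$. For $j\ge k$, use (11) and $j^{1+1/n}\ge k^{1+1/n}+(j-k)$. For some $\lambda_1<1$ and all $t\ge k$, this gives
$$|\Delta_{t+1}-\Delta_t|\le C\sum_{j\le t}\lambda^{(t-j)/2}|E_j|\le C\lambda_1^{t-k}\big(\varepsilon+\exp(-ck^{1+1/n})\big).$$
Summing these increments from $t$ to infinity proves (7). ∎

## V. Statistical Guarantees

### A. Rate and Limit Distribution

Let $\Sigma(\theta)=\sum_{j\in\mathbb Z}\mathrm{Cov}(\varphi_0,\varphi_j)$, computed in the stationary regime.

**Theorem 2.** *Let Assumptions 1–3 hold, and let $m\ge2r$.*

*(a) With $k=\lfloor\ell/2\rfloor$, the estimator (3)–(4) satisfies, for all $N\ge1$,*
$$\big(\mathbb E\|\hat\theta-\theta^\star\|^2\big)^{1/2}\le C\Big(\frac1{\sqrt{Nm}}+\exp(-cm^{1+1/n})\Big).$$

*(b) Let $N\to\infty$, $k/(\log N)^{n/(n+1)}\to\infty$ and $k/m\to0$. Then*
$$\sqrt{Nm}\,\big(\hat\mu-\mu(\theta^\star)\big)\Rightarrow\mathcal N\big(0,\Sigma(\theta^\star)\big).$$
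*If, in addition, $\theta^\star$ is interior and $\mu$ is differentiable there with Jacobian $\Gamma$, then*
$$\sqrt{Nm}\,(\hat\theta-\theta^\star)\Rightarrow\mathcal N\big(0,\Gamma^+\Sigma(\theta^\star)\Gamma^{+\top}\big),\qquad\Gamma^+=(\Gamma^\top\Gamma)^{-1}\Gamma^\top.$$

**Remark 3.** By (a), the error is $O((Nm)^{-1/2})$ once $m\ge C(\log N)^{n/(n+1)}$. A choice of $k$ as in (b) exists whenever $m/(\log N)^{n/(n+1)}\to\infty$. The limits in (b) are those obtained when $\hat\mu$ is replaced by the time average of $\varphi_t$ along one stationary trajectory of length $Nm$.

*Proof.*

*1) Sums within a window:* Let $S$ be a sum of $L$ consecutive $\varphi_t$ under any $(\theta,\eta)\in\mathcal P\times\mathcal A$. Then
$$\|\mathrm{Cov}(S)-L\Sigma(\theta)\|\le C,\qquad\mathbb E\|S-\mathbb ES\|^4\le CL^2. \tag{13}$$
Indeed, by Lemma 1(c), $\mathrm{Cov}(\varphi_t,\varphi_{t+j})$ and its stationary value are both $O(\lambda^j)$, and they differ by $O(\lambda^t)$. Their difference is thus $O(\lambda^{(t+j)/2})$, and summation gives the first bound.

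For the second bound, take centered components of $\varphi_t$ at times $t_1\le t_2\le t_3\le t_4$. By Lemma 1(c), the mean of their product is $O(\lambda^{\max(t_2-t_1,\,t_4-t_3)})$. The sum over all such times is $O(L^2)$.

*2) Error decomposition:* Put $M_t^\star=M_t(\theta^\star,\eta^\star)=\mathbb E\hat M_t$ and $\Delta_t=M^\star_t-M_t(\tilde\theta,\tilde\eta)$. Then $\Delta_\infty=\mu(\theta^\star)-\mu(\tilde\theta)$, and
$$\hat\mu-\mu(\theta^\star)=\underbrace{\frac1{\ell-k}\sum_{t=k+1}^\ell(\hat M_t-M_t^\star)}_{Z_1}+\underbrace{\frac1{\ell-k}\sum_{t=k+1}^\ell(\Delta_t-\Delta_\infty)}_{Z_2}.$$
Note that $\ell-k\ge m/4$. By independence of the windows and (13), $\mathbb E\|Z_1\|^2\le C/(Nm)$.

*3) The remaining transient:* Let $\hat\varepsilon=\max_{t\le k}\|\hat M_t-M^\star_t\|$, so that $\mathbb E\hat\varepsilon^2\le k/N$. Since $(\theta^\star,\eta^\star)$ is feasible in (3), we have $\max_{t\le k}\|\Delta_t\|\le2\hat\varepsilon+1/(Nm)$. Theorem 1 holds for every realization of $(\tilde\theta,\tilde\eta)$. Summing (7) over $t$ yields
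$$\big(\mathbb E\|Z_2\|^2\big)^{1/2}\le\frac Cm\Big(\sqrt{k/N}+\exp(-ck^{1+1/n})\Big). \tag{14}$$

*4) Conclusion:* By (4) and Assumption 3,
$$\|\hat\theta-\theta^\star\|\le2K\|\hat\mu-\mu(\theta^\star)\|+K/(Nm).$$
Since $\lfloor\ell/2\rfloor\ge m/4$, this proves (a).

In case (b), (14) gives $\sqrt{Nm}\,Z_2\to0$ in mean square. The vector $\sqrt{Nm}\,Z_1$ is a sum of $N$ independent centered terms. By (13), its covariance tends to $\Sigma(\theta^\star)$, and the fourth moments of the terms sum to $O(1/N)$. Lyapunov's central limit theorem gives the first limit.

Assumption 3 makes $\Gamma$ injective, and we already know that $\hat\theta-\theta^\star=O_P((Nm)^{-1/2})$. Linearizing the least-squares problem in (4) gives
$$\hat\theta-\theta^\star=\Gamma^+\big(\hat\mu-\mu(\theta^\star)\big)+o_P\big((Nm)^{-1/2}\big),$$
which proves the second limit. ∎

### B. Guarantee for the Prediction Error Method

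**Assumption 4.** The model is (1) with $v_t\sim\mathcal N(0,R(\theta))$, and $\mathcal P$ is compact. The matrices $Q,R$ are $K$-Lipschitz in $\theta$, with eigenvalues in $[1/K,K]$. The maps $f,g$ are Lipschitz in $\theta$ with constant $K(1+\|x\|+\|u\|)$. Finally, $\|f(x,u;\theta)\|\le\rho\|x\|+K(1+\|u\|)$ and $\mathbb E\exp(\|u_t\|^2/K)\le K$.

**Theorem 3.** *Under Assumptions 1–4, there are constants $C_1,C_2$ with the following property. Let $N\ge2$, $m\ge2r$, $J=\lceil C_1(\log N)^n\rceil$ and $N\ge C_2J\log(Nm)$. With probability at least $1-2/N$, every global minimizer $(\hat\theta,\hat\eta)$ of (6) satisfies*
$$\|\hat\theta-\theta^\star\|\le C\bigg(\sqrt{\frac{J\log(Nm)}{Nm}}+\exp(-cm^{1+1/n})\bigg).$$

**Remark 4.** The arrival law itself need not be identifiable. Neither observability nor stability of the nonlinear filter is assumed.

*Proof.* By increasing $C_2$, we may assume that $N$ is large. Put $p^\star=p_{\theta^\star,\eta^\star}$, which is the average of the $N$ true window densities. Integrals over $z$ use the input law and Lebesgue measure on the outputs.

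*1) A feasible approximation:* Move the mass of $\eta^\star$ outside the ball of radius $N$ to the origin. This mass is at most $Ke^{-N^2/(4K)}$, and the resulting law $\eta'$ remains in $\mathcal A$.

By Carathéodory's theorem, some law $\eta^\circ$ on at most $L^n+2$ points of that ball has the same moments of degree less than $L$ as $\eta'$, and the same integral of $\exp(\|s\|^2/(4K))$. The two corresponding laws of $x_1$ then agree on $H_\alpha$ for $|\alpha|<L$. By Lemma 1(a), they are within $C\kappa^{L/2}$ in total variation.

Take $L$ to be a large multiple of $\log N$. For suitable $C_1$, we get $\eta^\circ\in\mathcal A_J$, and $p^\circ=p_{\theta^\star,\eta^\circ}$ satisfies $\|p^\circ-p^\star\|_{L^1}\le N^{-3}$. Consequently,
$$\sum_{i=1}^N\Pr\big[p^\circ(z^{(i)})<(1-1/N)\,p^\star(z^{(i)})\big]\le N^2\|p^\circ-p^\star\|_{L^1}\le1/N.$$
With probability at least $1-1/N$, every optimal density $\hat p$ therefore satisfies
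$$\prod_{i=1}^N\frac{\hat p}{p^\star}(z^{(i)})\ge(1-1/N)^N\ge\frac14. \tag{15}$$

*2) Envelopes:* Put $\delta=(Nm)^{-5}$. Partition the feasible vectors $(\theta,a_{1:J},s_{1:J})$ into at most $\exp(CJ\log(Nm))$ cells of diameter at most $\delta$. Fix a point in each cell.

Let $S,S'$ have eigenvalues in $[1/K,K]$, with $\|S-S'\|\le K\delta$. The inequality $\|x-d\|^2\ge(1-\delta)\|x\|^2-\|d\|^2/\delta$, used in the norm defined by $S'^{-1}$, gives
$$\mathcal N(x-d;S')\le\exp\big(C\delta+C\|d\|^2/\delta\big)\,\mathcal N\big(x;(1+C'\delta)S\big).$$
Apply this bound to every factor in (5). Throughout a cell, the integrand is at most
$$(1+J\delta)\exp(C\delta X^2)\,\bar p(x_{1:m},z),\qquad X=\sum_{t=1}^m(1+\|x_t\|+\|u_t\|).$$
Here $\bar p$ is the joint density at the fixed point of the cell, with all covariances multiplied by $1+C'\delta$ and with weights $(a_j+\delta)/(1+J\delta)$.

By the growth bound on $f$, the sub-Gaussian norm of $X$ under $\bar p$ is at most $CNm$. Integrating out the states gives a function $q$ that dominates all densities in the cell and satisfies
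$$\int q\le(1+J\delta)\exp(C\delta N^2m^2)\le1+N^{-2}.$$

*3) Fit of the window law:* Suppose that a cell contains a density $p$ with $\int\sqrt{pp^\star}\le1-\tau$. Then
$$\int\sqrt{qp^\star}\le1-\tau+\int\sqrt{(q-p)p^\star}\le1-\tau+1/N.$$
Markov's inequality, independence, and the inequality of arithmetic and geometric means give
$$\Pr\Big[\prod_i\frac q{p^\star}(z^{(i)})\ge\frac14\Big]\le2\Big(\int\sqrt{qp^\star}\Big)^N\le2e^{1-N\tau}.$$
Choose $\tau=CJ\log(Nm)/N$ so that the sum of these bounds over all cells is at most $1/N$. Together with (15), this shows that $\int(\sqrt{\hat p}-\sqrt{p^\star})^2\le2\tau$ with probability at least $1-2/N$. For large $C_2$, we also have $\tau\le1/8$.

*4) Conclusion:* Let $d$ be the difference between the means of a scalar statistic $S$ under $\hat p$ and $p^\star$. Centering $S$ under $p^\star$ and applying Cauchy–Schwarz gives
$$d^2\le4\tau\big(\mathrm{Var}_{\hat p}S+\mathrm{Var}_{p^\star}S+d^2\big),\qquad\text{so}\qquad d^2\le8\tau\big(\mathrm{Var}_{\hat p}S+\mathrm{Var}_{p^\star}S\big).$$
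Put $\Delta_t=M_t(\hat\theta,\hat\eta)-M_t^\star$ and $k=\lfloor\ell/2\rfloor$. Apply this bound to each $\varphi_t$ and, using (13), to their average:
$$\max_{t\le k}\|\Delta_t\|\le C\sqrt\tau,\qquad\Big\|\frac1{\ell-k}\sum_{t=k+1}^\ell\Delta_t\Big\|\le C\sqrt{\tau/m}.$$
Averaging (7) over $k<t\le\ell$ now yields $\|\Delta_\infty\|\le C\sqrt{\tau/m}+C\exp(-cm^{1+1/n})$. Assumption 3 completes the proof. ∎

## VI. Counter-Examples and Lower Bounds

For a given model, define the minimax error
$$\mathcal R(N,m)=\inf_{\hat\theta}\ \sup\ \big(\mathbb E\|\hat\theta-\theta^\star\|^2\big)^{1/2}.$$
The infimum is over all estimators. The supremum is over $\theta^\star\in\mathcal P$ and the initial laws allowed by Assumption 2. The models below do not depend on $N$ or $m$, and $K$ is a sufficiently large constant depending on $n$.

**Theorem 4.**

*(a) For every $n$, there is a model (2) with $n$ states, satisfying Assumptions 1 and 3, such that for all $N,m\ge1$,*
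$$\mathcal R(N,m)\ge c\Big(\frac1{\sqrt{Nm}}+\exp(-Cm^{1+1/n})\Big).$$

*(b) There is a model (1) with three states, $C^\infty$ maps $f,g$ and Gaussian noises, satisfying Assumptions 1 and 3, with the following property. For every $m$, all parameters $|\theta|\le\exp(-Cm^2)$ produce exactly the same window law from suitable initial laws.*

*(c) For every $n$, there is a Wiener model of the form (1) with $n$ states, satisfying Assumptions 1, 3 and 4, such that*
$$\mathcal R(N,m)\ge cN^{-1/4}\exp(-Cm^{1+1/n}).$$

**Remark 5.** Part (a) matches Theorem 2(a) up to the constants, including the one in the exponent. Part (b) rules out a general fixed-window consistency theorem for the model class of [1], whatever the estimator or arrival cost. By (c), windows with $m\le c(\log N)^{n/(n+1)}$ force an error of at least $cN^{-1/3}$. The window length in Remark 3 is thus necessary even when only the sensor is nonlinear.

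All three examples use initial laws whose transient imitates a change of parameter. Let $A=\mathrm{diag}(\frac12,\frac13,\frac15,\dots)$ contain the reciprocals of the first $n$ primes. Let $P_A$ be the transition operator of $x_{t+1}=Ax_t+\xi_t$, with invariant law $\gamma=\mathcal N(0,(I-A^2)^{-1})$. Put $h(x)=\sin(\mathbf 1^\top x)$, so that $\gamma(h)=0$.

**Lemma 2.** *Let $\delta_m=\exp(-Cm^{1+1/n})$, with $C=C(n)$ sufficiently large. For every $d\in[-\delta_m,\delta_m]^m$, there is a probability law $\nu_0\le2\gamma$ such that $\nu_0(P_A^th)=d_t$ for $t=1,\dots,m$.*

*Proof.*

*1) Eigenfunctions:* Let $H^0_\alpha$ be the orthonormal Hermite basis of $L^2(\gamma)$, and put $\varsigma_i=(1-A_{ii}^2)^{-1/2}\ge1$. The Hermite generating function gives $P_AH^0_\alpha=\lambda_\alpha H^0_\alpha$, with $\lambda_\alpha=\prod_iA_{ii}^{\alpha_i}$. For odd $|\alpha|$, it also gives
$$|\langle h,H^0_\alpha\rangle|=e^{-\|\varsigma\|^2/2}\,\varsigma^\alpha/\sqrt{\alpha!}.$$
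Select $m$ multi-indices of odd order at most $L$, where $L\le Cm^{1/n}$. For these, $|\langle h,H_\alpha^0\rangle|\ge c/\sqrt{L!}$. By unique factorization, their eigenvalues are reciprocals of distinct integers not exceeding $e^{CL}$. These eigenvalues are therefore at distance at least $e^{-2CL}$ from each other and from zero.

*2) Quantitative linear independence:* Let $a\in\mathbb R^m$ with $\|a\|_1=1$, and put
$$\psi_a=\sum_{t=1}^ma_tP_A^th,\qquad q(\zeta)=\sum_{t=1}^ma_t\zeta^t.$$
Apply Lagrange interpolation to $q(\zeta)/\zeta$ at the selected eigenvalues. The coefficient vector of each Lagrange basis polynomial has $\ell^1$ norm at most $(2e^{2CL})^{m-1}$. Hence $|q(\lambda_\alpha)|\ge e^{-C'mL}$ for at least one selected $\alpha$.

Now $\langle\psi_a,H^0_\alpha\rangle=q(\lambda_\alpha)\langle h,H^0_\alpha\rangle$ and $|\psi_a|\le1$. Therefore
$$\|\psi_a\|_{L^1(\gamma)}\ge\|\psi_a\|^2_{L^2(\gamma)}\ge2\delta_m.$$

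*3) Duality:* The vectors $\big(\gamma(\varrho\,P_A^th)\big)_{t=1}^m$, for measurable $\varrho$ with $|\varrho|\le\frac12$, form a convex set. It is compact by weak-* compactness. Its support function at $a$ equals $\frac12\|\psi_a\|_{L^1(\gamma)}\ge\delta_m$, so it contains $[-\delta_m,\delta_m]^m$. Choose $\varrho$ corresponding to $d$, and put $\nu_0=(1+\varrho-\gamma(\varrho))\,\gamma$. Since $\gamma(P_A^th)=0$, this law has the required properties. ∎

*Proof of Theorem 4.* We use Le Cam's two-point bound: if two admissible data laws with parameters $\theta,\theta'$ are within $1/2$ in total variation, then $\mathcal R\ge\|\theta-\theta'\|/4$. Every law $\nu_0\le2\gamma$ satisfies Assumption 2 for large $K$.

*1) A system with hidden resets:* Let $\mathcal P=[-\frac14,\frac14]$. At each step, an unobserved fair coin selects one of two modes.

- In the first mode, $x_{t+1}=Ax_t+\xi_t$ and $z_t\sim\mathcal N(0,1)$.
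- In the second mode, $x_{t+1}=Ax'_t+\xi_t$ with a fresh $x'_t\sim\gamma$, and $z_t$ has density $\big(1+(\theta+h(x_t)/2)\sin z\big)\,\mathcal N(z;1)$.

In both modes, $z_t$ is drawn with fresh randomness. This system has the form (2) and satisfies Assumption 1 with $\rho=1/2$. Its kernel is $P=(P_A+\gamma)/2$, with invariant law $\gamma$. The stationary mean of $\sin z_t$ is a positive multiple of $\theta$, so Assumption 3 holds.

*2) Indistinguishable parameters:* Given $x_t=x$, the law of $(z_t,x_{t+1})$ is
$$\mathcal N(z;1)\,dz\,\Big[P(x,dx')+\tfrac12\big(\theta+h(x)/2\big)\sin z\ \gamma(dx')\Big]. \tag{16}$$
Let $|\theta|\le2^{-m-1}\delta_m$, and draw $x_0$ from the law in Lemma 2 with $d_t=-2^{t+1}\theta$. Since $P^th=2^{-t}P_A^th$, we have $\mathbb Eh(x_t)=-2\theta$ for $t=1,\dots,m$.

Suppose that $t\le m$ and that $z_1,\dots,z_{t-1}$ are i.i.d. standard normal and jointly independent of $x_t$. The second term in (16) then vanishes upon averaging over $x_t$, so the same property holds at time $t+1$. By induction, the window has law $\mathcal N(0,I_m)$ for every such $\theta$. This gives the second term in (a).

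*3) The parametric term:* Compare $\theta=0$ with $\theta'=1/(4\sqrt{Nm})$, taking $x_0\sim\gamma$ in both cases. The states and coins have the same law under both parameters. Given these variables, the outputs are independent, and each contributes a Kullback–Leibler divergence of at most $2\theta'^2$. The divergence between the data laws is thus at most $1/8$. Pinsker's inequality completes the proof of (a).

*4) A smooth additive realization:* Take $n=1$ above, so that $\gamma=\mathcal N(0,\frac43)$. Write $x_{t+1}=s_t+w_t$, with an independent $w_t\sim\mathcal N(0,\frac12)$. Given $x_t=x$, the pair $(z_t,s_t)$ has the positive smooth density
$$\tfrac12\,\mathcal N(z;1)\Big[\mathcal N\big(s-\tfrac x2;\tfrac12\big)+\big(1+(\theta+\tfrac12\sin x)\sin z\big)\,\mathcal N\big(s;\tfrac56\big)\Big].$$
Generate this pair from independent $\omega,\omega'\sim\mathcal N(0,4)$ by successive quantile transforms:
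$$z=g(x,\omega;\theta),\qquad s=f_1(x,\omega,\omega';\theta).$$
Both maps are $C^\infty$ by the implicit function theorem. A quantile of a mixture lies between the corresponding quantiles of its components. Hence
$$|f_1|\le(|x|+|\omega'|)/2\le\|(x,\omega,\omega')\|/\sqrt2.$$
Now take the state $(x,\omega,\omega')$, with $f=(f_1,0,0)$, $Q=\mathrm{diag}(\frac12,4,4)$ and $R=1$. This is a model (1) that satisfies Assumption 1 after scaling, and its output is $y_t=z_t+v_t$. Assumption 3 holds because $\mathbb E\sin y_t=e^{-1/2}\,\mathbb E\sin z_t$.

Draw $x_0$ as in Step 2, and draw $\omega_0,\omega_0'$ independently from $\mathcal N(0,4)$. The window then has law $\mathcal N(0,2I_m)$ for all $|\theta|\le2^{-m-1}\delta_m$. This proves (b).

*5) A Wiener system:* Let $\mathcal P=[-\frac14,\frac14]^2$, $Q=I$, $R=I$, and
$$x_{t+1}=Ax_t+w_t,\qquad y_t=\begin{bmatrix}\theta_1+\theta_2\sin(\mathbf 1^\top x_t)\\ \theta_2\end{bmatrix}+v_t.$$
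Assumptions 1 and 4 clearly hold. For $\varphi=\frac12(\sin y_{t,1},\sin y_{t,2})$, the component $\mu_2$ is a positive multiple of $\sin\theta_2$. Moreover, $\partial\mu_1/\partial\theta_1\ge c$ and $|\partial\mu_1/\partial\theta_2|\le C$. Assumption 3 follows.

Put $\varepsilon=N^{-1/4}m^{-1/2}/10$. Compare $\theta=(0,\varepsilon)$, started from $\gamma$, with $\theta'=(\varepsilon\delta_m,\varepsilon)$, started from the law in Lemma 2 with $d_t=-\delta_m$. The second output channel has the same law in both cases and is independent of the first.

In both cases, the noise-free first channel $S\in\mathbb R^m$ satisfies $\mathbb ES=0$ and $|S_t|\le2\varepsilon$. Let $\tilde S$ be an independent copy of $S$. The $\chi^2$-divergence of the noisy first channel from $\mathcal N(0,I_m)$ equals
$$\mathbb E\exp(S^\top\tilde S)-1\le(4m\varepsilon^2)^2=0.0016/N,$$
where we used $e^x\le1+x+x^2$ for $|x|\le1$. For $N$ windows, this divergence is at most $e^{0.0016}-1$. The two data laws are therefore within $1/2$ in total variation, and $\mathcal R\ge\varepsilon\delta_m/4$. This proves (c). ∎

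## VII. Conclusion and Outlook

For stable nonlinear systems with Gaussian process noise, unknown initial states cost a parameter error of $\exp(-\Theta(m^{1+1/n}))$ in the worst case. No method avoids this error, and a tuned constant arrival cost attains it. The window length required for the parametric rate is therefore of order $(\log N)^{n/(n+1)}$.

The lower bounds concern worst-case models, and particular families may permit much shorter windows. Characterizing those families is a natural next step. The upper bounds assume independent windows and global optimization. They do not cover unstable systems, process noise without a Gaussian component, or the original objective of [1], in which the states are minimized out. Efficient algorithms for (3) and (6) also remain to be developed.
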